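# MEDIAN POLISH AND LEAST ABSOLUTE VALUE IN LARGE RANDOM TABLES

Claude

*Autonomous unpublished manuscript*

We study Tukey's median polish in an $m\times n$ additive table whose errors are independent with a common positive Lipschitz density, as $n\to\infty$ with $n\le m\le n^K$. For bounded column effects and a polish that starts with the rows, an explicit recursion describes the fitted column effects, uniformly over all columns and all numbers of sweeps. Suppose also that the variance of the column effects stays away from zero. Then $k$ sweeps agree to first order with a best $L_1$-approximation if and only if $m/n^2\to0$ when $n$ is odd, and if and only if $4^{-k}m/n^2\to0$ when $n$ is even. For odd $n$, ignoring zero residuals removes the defect. For arbitrary effects, we obtain a uniform linear representation of the $L_1$ fit and determine the shapes for which every endproduct of the polish shares it.

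**1. Introduction.** Let $z_{ij}=\alpha_i+\beta_j+\varepsilon_{ij}$ be an $m\times n$ table with random errors, where $m\ge n$. A *sweep* of the median polish of Tukey (1977) subtracts the mid-median from each row and then from each column. Kemperman (1984) asked for which shapes an endproduct of this process must minimize the sum of absolute residuals. He showed that only tables with a side of length 2 and four small shapes are safe in this sense.

This leaves two statistical questions. Does the difference between the polish and the $L_1$ fit matter, compared with the sampling error? And how many sweeps are needed? We answer both for independent errors with a common positive Lipschitz density, when $n\to\infty$ and $m$ grows at most like a power of $n$.

The column effects of an $L_1$ fit have sampling errors of order $m^{-1/2}$. Suppose that the true column effects are bounded, with variance bounded away from zero. Up to a term of smaller order than $m^{-1/2}$, the largest difference between a column contrast after $k$ sweeps and its $L_1$ estimate is then of exact order

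$$1/n\quad(n\text{ odd}),\qquad\qquad 2^{-k}/n\quad(n\text{ even}),$$

simultaneously for all $k\ge1$ (Theorem 3). Thus one sweep suffices for the columns when $m=o(n^2)$. For taller tables with $n$ even, about $\log_4(m/n^2)$ sweeps are needed. For taller tables with $n$ odd, no number of sweeps is enough. These statements come from an explicit recursion for the whole course of the polish (Theorem 2).

Theorem 1 treats all endproducts and all $L_1$ fits at once, for arbitrary effects, and gives the statistical counterpart of Kemperman's list of safe shapes. Theorem 4 repairs the odd case. Theorem 5 shows, under a tail condition, that two sweeps suffice for completely arbitrary effects when $m=o(n^2)$. None of the proofs requires the polish to converge.

Siegel (1983) and Fink (1988) studied modified polishes of a fixed table. That the zeros produced by medians of odd length can halt the polish was observed in microarray work by MacDonald; see also Giorgi, Bolger, Lohse and Usadel (2010). We know of no earlier limit theorem for the effects fitted by the polish.

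For the $L_1$ fit, general normal limit theorems such as those of He and Shao (2000) allow far fewer than our $m+n$ parameters for $mn$ observations. Work on panel quantile regression, such as Galvao, Gu and Volgushev (2020), mainly concerns a common slope. Closest to Theorem 1(i) is the work of Chiang, Galvao, Wei and Wu (2026). They find the limit law of a slope in the two-way model when both sides grow at the same rate, and approximate the fitted effects by a projection of the signs of the errors. Here we need accuracy $o(m^{-1/2})$ in every column, even when $m$ is far larger than $n^2$.

**2. The setting.** Throughout, $n\to\infty$ and $n\le m\le n^K$, with $K$ fixed. The $\varepsilon_{ij}$ are independent with distribution function $F$, where $F(0)=1/2$. The density $f$ is positive and Lipschitz on the real line, and units are chosen so that $f(0)=1$. No symmetry or moments are assumed.

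Constants $C$ and $O(\cdot)$ may depend on $f$, $K$ and the bounds in the hypotheses. In $n^{-c}$, the letter $c$ denotes a sufficiently small absolute positive constant. An event holds *with high probability* (w.h.p.) if its complement has probability $O(n^{-p})$ for every $p$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^\kappa Y$ w.h.p. for every $\kappa>0$. Such statements are uniform in non-random parameters, so polynomially many of them may be combined.

For a vector $u$, let $\|u\|=\max|u_j|$, let $\bar u$ be its mean, and let $\operatorname{osc}u=\max u_j-\min u_j$. The $j$-th unit vector is $e_j$, and Med denotes the mid-median.

A fit $(a,b)$ has residuals $z_{ij}-a_i-b_j$. Following Kemperman, it is *optimal* if it minimizes their $L_1$-norm. It is an *EMP* if 0 is a median of each row and column of residuals, and an *EMMP* if 0 is always the mid-median. Optimal fits are EMP's. Put

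$$S_j=\frac1{2m}\sum_i\operatorname{sgn}\varepsilon_{ij},\qquad \Delta(b)=\operatorname{osc}(b-\beta-S).$$

By Bahadur (1966), $S_j$ is to first order the error of the $j$-th column median when the row effects are known. We call $b$ *$L_1$-efficient* if $\sqrt m\,\Delta(b)\to0$ in probability. In that case $\sqrt{2m}\,(b_j-b_l-\beta_j+\beta_l)$ is asymptotically standard normal for $j\ne l$.

We use the two scales

$$\rho=n^{-1/5},\qquad \delta_0=(m^{-1/2}+n^{-1})\log^2n .$$

W.h.p. $\|S\|\le m^{-1/2}\log n$, and $\bar S\prec(mn)^{-1/2}$.

If the current column effects are $\beta+u$, a row step leaves the residuals

$$r_{ij}(u)=\varepsilon_{ij}-u_j-\operatorname{Med}_l(\varepsilon_{il}-u_l).$$

The column step then replaces $u$ by

$$T(u)_j=u_j+\operatorname{Med}_i r_{ij}(u)=\operatorname{Med}_i\{\varepsilon_{ij}-\operatorname{Med}_l(\varepsilon_{il}-u_l)\}.$$

After $k$ sweeps the column effects are $b^{(k)}=\beta+u^{(k)}$, where $u^{(k)}=T^k(-\beta)$. The map $T$ preserves order and commutes with the addition of constants. Any such map is nonexpansive for $\|\cdot\|$ and for osc; compare Crandall and Tartar (1980).

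For $t\ge0$, let $N_j^\pm(u,t)$ be the fraction of rows with $\pm r_{ij}(u)>t$. Let $P_j^\pm(u,t)$ be its expectation for fixed $u,t$, and put

$$D_j^\pm(u,t)=N_j^\pm(u,t)-P_j^\pm(u,t)\mp S_j .$$

By reflection, estimates need only be proved for the upper sign.

Fix a cell $(i,j)$ and write $X_l=\varepsilon_{il}-u_l$. Let $Y_-\le Y_+$ be the low and high medians of the $X_l$ with $l\neq j$. For even $n$ they coincide, and we let $G$ be the gap from $Y_+$ to the next of these values. Then $r_{ij}(u)>t$ if and only if $\varepsilon_{ij}$ exceeds

$$\Theta=\begin{cases}u_j+t+Y_+&(n\text{ odd}),\\ u_j+t+Y_++\min(t,G/2)&(n\text{ even}).\end{cases}\tag{2.1}$$

The quantity $\Theta-u_j$ involves neither $\varepsilon_{ij}$ nor $u_j$. If $\|u-u'\|\le\gamma$ and $|t-t'|\le\gamma$, the two thresholds differ by at most $4\gamma$. Hence $P_j^+$ is Lipschitz, and $N_j^+(u,t)$ lies between the two numbers $N_j^+(u'\pm4\gamma e_j,t')$. Therefore

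$$|D_j^+(u,t)|\le\max_\pm|D_j^+(u'\pm4\gamma e_j,t')|+C\gamma .\tag{2.2}$$

We refer to this argument as *bracketing*. It applies equally to counts over a subset of the rows.

Three elementary facts will be used.

(A) W.h.p., for all $\delta\ge\delta_0$, no interval of length $\delta$ contains more than $Cn\delta$ errors of any one row.

(B) For bounded non-random $u$, w.h.p. no gap between the quartiles of the ordered values $\varepsilon_{il}-u_l$ of a row exceeds $n^{-1}\log^2n$.

(C) Almost surely, every fit has fewer than $m+n$ zero residuals, and at most $2n$ of them lie in rows containing two or more.

Facts (A) and (B) follow from binomial tail bounds. For (C), almost surely no alternating sum of the data around a cycle of cells vanishes. So the zero cells form a forest on the $m+n$ rows and columns. If $r$ rows with at least two zeros each contain $s$ zeros in all, then $2r\le s<r+n$.

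**3. The median of a single row.** Call $u$ *admissible* if $\|u\|=O(1)$ and $n^{-1}\sum F(u_l)=1/2+O(\rho)$. Then $h=n^{-1}\sum f(u_l)$ lies between two positive constants. For $t\ge0$ put

$$\chi_h(t)=\frac1{2nh}\quad(n\text{ odd}),\qquad \chi_h(t)=\frac{1-e^{-2nht}}{2nh}\quad(n\text{ even}),$$

and $\chi=\chi_1$. This function measures the surplus of small residuals created by a row step. For odd $n$ the surplus is an atom at zero. For even $n$ it doubles the density at zero. Further put

$$A_j(v)=1-\tfrac12E[F(Y_-+v)+F(Y_++v)].$$

LEMMA 1. *Let $u$ be admissible and $v=O(\rho)$. Then $A_j(v)=1/2+O(\rho)$, $A_j'(v)=-1+O(\rho)$, and*

$$A_j(v)-A_l(v)=\frac{F(u_l)-F(u_j)}{nh}+O(\rho|u_j-u_l|/n).\tag{3.1}$$

*If $u_j+t=O(\rho)$ or $u_j-t=O(\rho)$, respectively, then*

$$\begin{aligned}P_j^+(u,t)&=A_j(u_j+t)-(1+O(\rho))\chi_h(t),\\ P_j^-(u,t)&=1-A_j(u_j-t)-(1+O(\rho))\chi_h(t).\end{aligned}\tag{3.2}$$

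*If $\|u\|$ and $t$ are $O(\delta)$, where $\delta=O(\rho)$, then*

$$P_j^\pm(u,t)=\tfrac12\mp(u_j-\bar u)-t-\chi(t)+O(\rho\delta+\rho\chi(t)),\tag{3.3}$$

$$P_j^+(u,0)-P_j^-(u,0)=-2(u_j-\bar u)+O(\rho\delta).\tag{3.4}$$

*Proof.* Delete one or two of the $X_l$. Let $Y$ be an order statistic of the rest with rank $n/2+O(1)$, and let $G'$ be the gap above it. By Hoeffding's inequality, $Y$ and $G'$ are $O(\rho)$ w.h.p. This gives the assertions on $A_j(v)$ and $A_j'(v)$.

Condition on $Y$ and on the set $U$ of remaining indices with $X_l>Y$. For $Y,x=O(\rho)$, the probability that $G'>x$ is

$$\prod_{l\in U}\frac{1-F(Y+x+u_l)}{1-F(Y+u_l)}=\exp\Big\{-x\Big[\sum_{l\in U}\frac{f(u_l)}{1-F(u_l)}+O(n\rho)\Big]\Big\}.$$

W.h.p. $U$ differs from $\{l:X_l>0\}$ in $O(n\rho)$ indices. Since $P(X_l>0)=1-F(u_l)$, the sum is w.h.p. $nh+O(n\rho)$. Integrate over $x$, using $f=1+O(\rho)$ on the relevant range. For $a\in\{\frac12,1\}$ and $0\le s\le\infty$ this gives

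$$E[F(Y+v+a\min(s,G'))-F(Y+v)]=(1+O(\rho))\,a\,\frac{1-e^{-nhs}}{nh}.\tag{3.5}$$

The exceptional events contribute only $O(n^{-p}\min(s,1))$. As $P_j^+=1-EF(\Theta)$, formula (3.2) follows on taking $(a,s)=(1,\infty)$ for odd $n$ and $(a,s)=(\frac12,2t)$ for even $n$.

Each of $Y_\pm$ equals $X_l$ truncated to the interval between two consecutive central order statistics of the row without $j$ and $l$. Thus $A_j(v)=EH(X_l)$ and $A_l(v)=EH(X_j)$, with the same nonincreasing function $H$. By (3.5) the total fall of $H$ is $(1+O(\rho))/(nh)$, and all but $O(n^{-p})$ of it occurs where $x=O(\rho)$. Now

$$A_j(v)-A_l(v)=\int[F(x+u_l)-F(x+u_j)]\,|dH(x)|,$$

and (3.1) follows because $f$ is Lipschitz.

Finally, $P_j^+(u,0)-P_j^-(u,0)=2A_j(u_j)-1$ exactly. These numbers sum to zero, since a row almost surely has as many positive as negative residuals. If $\|u\|=O(\delta)$, then (3.1) gives $A_l(u_l)=A_j(u_j)-(u_l-u_j)+O(\rho\delta)$. Averaging over $l$ proves (3.4). Then (3.3) follows from (3.2), since $h=1+O(\delta)$. □

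**4. Counting signs in a column.** We must bound $D_j^\pm$ at vectors $u$ that depend on the data. Call a random vector $w$ *stable* if, for each non-random set $I$ of at most $m/10$ rows, there is a vector $w^I$ depending only on the other rows such that

$$\|w-w^I\|\prec\sqrt{|I|}/m .$$

The vector $S$ is stable, as one sees by omitting the terms with $i\in I$. So is any function of $S$ with bounded Lipschitz constant for $\|\cdot\|$. The use of stability in place of independence is familiar from learning theory; see Bousquet and Elisseeff (2002).

LEMMA 2. *Let $w$ be stable, and suppose that w.h.p. $w$ is within $O(\rho)$ of a non-random admissible vector. Then*

$$\sup|D_j^\pm(u,t)|\prec n^{-1/20}m^{-1/2}.$$

*The supremum is over all $j$, all $u$ with $\|u\|=O(1)$ that agree with $w$ except possibly at $j$, and all $t\ge0$ with $u_j\pm t=O(\rho)$.*

*Proof.* For fixed $u,t$, the number $mD_j^+(u,t)$ is the centered sum of the variables $1\{r_{ij}(u)>t\}-1\{\varepsilon_{ij}>0\}$. If $u$ is admissible and $u_j+t=O(\rho)$, then by (2.1) each is nonzero with probability $O(\rho)$.

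Divide the rows into $L=\lceil n^{1/10}\rceil$ nearly equal blocks. For a block $I$, truncate $w^I$ so that it is always admissible, and condition on the other rows. With $w^I$ in place of $w$, Bernstein's inequality bounds the centered sum over $I$ by $O_\prec(\sqrt{\rho|I|}+1)$, for all $(u_j,t)$ on a grid of mesh $1/m$. By bracketing, passing to $w$ and to all $(u_j,t)$ costs $O_\prec(|I|(mL)^{-1/2})$. Summing over the blocks and dividing by $m$ gives the bound

$$\sqrt{L\rho/m}+L/m+(mL)^{-1/2}=O(n^{-1/20}m^{-1/2}).\qquad\square$$

LEMMA 3. *Let $m\ge n^{2+\eta}$ with $0<\eta\le1/5$ fixed, and let $m^{-1/2}\le\delta=O(\rho)$. Then the supremum of $|D_j^\pm(u,t)|$ over all $j$, $\|u\|\le\delta$ and $0\le t\le\delta$ is $O_\prec(\delta n^{-\eta/4})$.*

*Proof.* By (2.1), the events $r_{ij}(u)>t$ and $r_{ij}(0)>0$ differ with probability $O(\delta)$. A grid of mesh $1/m$ for $(u,t)$ has $\exp O(n\log n)$ points. Bernstein's inequality and (2.2) give

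$$\sup|D_j^+(u,t)-D_j^+(0,0)|\prec\sqrt{n\delta/m}+n/m .$$

Lemma 2 with $w=0$ bounds $D_j^+(0,0)$. □

For tables that are less tall, this union bound is too costly. We replace it by a bound on the average column, followed by a bound on the influence of a few exceptional columns.

LEMMA 4. *If $\delta_0\le\delta=O(\rho)$, then*

$$\sup_{\|u\|\le\delta}\ n^{-1}\sum_j|D_j^\pm(u,0)|\prec\delta n^{-1/20}.$$

*Proof.* For every $u$ we have $\sum_jN_j^+(u,0)\le\lfloor n/2\rfloor=\sum_jP_j^+(u,0)$. Hence $\sum_jD_j^+(u,0)\le n|\bar S|$, and it suffices to bound $\sum_{j\in J}D_j^+(u,0)$ from below, uniformly in $u$ and the set $J$. Moreover, $N_j^+(u,0)\ge N_j^+(u',2/m)$ when $\|u-u'\|\le1/m$. So it suffices to treat $\sum_{j\in J}D_j^+(u,2/m)$ for $u$ on a grid of mesh $1/m$. There are $\exp O(n\log n)$ such pairs $(u,J)$.

Fix a pair and a row, and drop the row index. Put $M=\operatorname{Med}\varepsilon_l$ and $M'=\operatorname{Med}(\varepsilon_l-u_l)$, so that $|M'-M|\le\delta$. Let

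$$V=\sum_{j\in J}\big[1\{\varepsilon_j>M'+2/m+u_j\}-1\{\varepsilon_j>M\}\big].$$

Put $\ell=n^{1/10}$ and $\Lambda=\ell\sqrt{n\delta}+n\delta\rho$. Outside an event of probability at most $e^{-\ell}$, we have $|M|\le\rho$ and

$$\sum_j\big[1\{\varepsilon_j>x'+u_j\}-1\{\varepsilon_j>x\}\big]=-\sum_j(x'-x+u_j)+O(\Lambda)$$

for all $|x|\le\rho$ and $|x'-x|\le2\delta$, both for the sum over $J$ and for the sum over all $j$. This follows from Bernstein's inequality on a grid of mesh $1/n$ and monotonicity.

For the full sum with $(x,x')=(M,M')$, the left side is zero. Hence $M'-M=-\bar u+O(\Lambda/n)$. The sum over $J$ now gives $V=v_0+O(\Lambda)$, where $v_0=-\sum_J(u_j-\bar u+2/m)$ is non-random.

Let $V^*$ equal $v_0$ on the exceptional event and $V$ otherwise. Then $EV-EV^*=O(ne^{-\ell})$. By Hoeffding's inequality,

$$\Big|\sum_i(V_i^*-EV_i^*)\Big|\le\Lambda\sqrt{mn}\,\log n$$

except with probability $2\exp(-n\log^2n/C)$. The probability of more than $n/\sqrt\ell$ exceptional rows is at most $(me^{-\ell})^{n/\sqrt\ell}\le\exp(-n\sqrt\ell/2)$. Both bounds survive the union over $(u,J)$. By (A), w.h.p. all the $V_i$ are $O(n\delta)$, for all pairs at once. Therefore, uniformly in $(u,J)$,

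$$\frac1n\sum_{j\in J}[D_j^+(u,2/m)-D_j^+(0,0)]=\frac1{mn}\sum_i(V_i-EV_i)\prec\ell\sqrt{\delta/m}+\delta\rho+\delta/\sqrt\ell .$$

The right side is $O(\delta n^{-1/20})$, because $m\delta\ge\sqrt n$. Lemma 2 bounds $D_j^+(0,0)$. □

LEMMA 5. *Let $\delta_0\le\delta=O(\rho)$. Then $\sup|D_j^\pm(u,0)|\prec\delta n^{-1/100}$, where the supremum is over all $j$ and all $\|u\|\le\delta$ for which $J=\{l\ne j:u_l\ne S_l\}$ has at most $n^{49/50}$ elements.*

*Proof.* Let $u'$ be $S$ with its $j$-th coordinate replaced by $u_j$. Call a cell $(i,l)$ *central* if $|r_{il}(0)|\le3\delta$. The signs of $r_{ij}(u)$ and $r_{ij}(u')$ can differ only if $(i,j)$ is central.

By (A) and exchangeability within a row, two given cells of a row are both central with probability $O(\delta^2)$. Since $m\delta^2\ge1$, any two columns are both central in $O_\prec(m\delta^2)$ rows.

Let $\nu_i$ count the central cells $(i,l)$ with $l\in J$. By (B), for every vector of norm at most $\delta$ the order statistic $Y_+$ of row $i$ is within $2\delta$ of $\operatorname{Med}_l\varepsilon_{il}$. So the changes from $u'$ to $u$ in non-central cells do not affect it. The changes in central cells move it by at most $\nu_i$ places in the ordered list of the $\varepsilon_{il}-S_l$, $l\ne j$. The gaps involved are $O_\prec(1/n)$, by (B) applied conditionally to $S^{\{i\}}$, which is within $1/m$ of $S$. Thus $Y_+$ moves by $O_\prec(\nu_i/n)$.

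Put $\gamma=\delta n^{-1/100}$. The sum of these movements over the rows with $(i,j)$ central is $O_\prec(|J|m\delta^2/n)=O_\prec(m\gamma^2)$. Hence the movement exceeds $\gamma$ in only $O_\prec(m\gamma)$ of these rows. Up to $O_\prec(\gamma)$, the fraction $N_j^+(u,0)$ therefore lies between the two numbers $N_j^+(u'\pm\gamma e_j,0)$. The events used do not depend on $u$, and Lemma 2 with $w=S$ completes the proof. □

**5. Endproducts and optimal fits.** The effects $\alpha$ and $\beta$ are arbitrary in this section.

THEOREM 1. *The following statements hold with high probability.*

(i) *Every optimal fit has $\Delta(b)\le n^{-c}m^{-1/2}$.*

(ii) *If $n$ is even, every EMMP has $\Delta(b)\le n^{-c}m^{-1/2}$.*

(iii) *If $n$ is odd, every EMP has $\Delta(b)\le C/n+n^{-c}m^{-1/2}$.*

(iv) *If $n$ is odd and $m\ge n^{1.99}$, some EMMP has $\Delta(b)=1/(2n)$.*

COROLLARY. Call a sequence of shapes *asymptotically safe* if the supremum of $\sqrt m\,\Delta(b)$ over all EMMP's tends to zero in probability. This happens if and only if $m/n^2\to0$ along the odd values of $n$.

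We begin with a rough bound.

LEMMA 6. *W.h.p., every EMP satisfies $\operatorname{osc}(b-\beta)\le\rho$.*

*Proof.* We may take $\alpha=0$, $\beta=0$, and shift the fit so that 0 is a median of the $b_j$. Let $\sigma_{ij}$ be the sign of the residual. As in Kemperman's Condition $(A,B)$, we compare a set of rows with a set of columns, here $I=\{i:a_i>0\}$ and $J=\{j:b_j<0\}$. Consider

$$Q=\sum_{i,j}(1_I(i)-1_J(j))(\operatorname{sgn}\varepsilon_{ij}-\sigma_{ij}).$$

A row or column sum of $\sigma$ is bounded in absolute value by the number of zeros in that line. The row and column sums of $\operatorname{sgn}\varepsilon$ are $O_\prec(\sqrt n)$ and $O_\prec(\sqrt m)$. By (C), $Q\prec m\sqrt n$.

Every term of $Q$ is nonnegative. With $y=n^{-1/4}$, the term equals 2 when $a_i>y$, $b_j\ge0$ and $0<\varepsilon_{ij}<y$. By Hoeffding's inequality, w.h.p. each of the at most $2^{m+n}$ rectangles $I'\times J'$ contains at least $y|I'||J'|/2-2m\sqrt n$ cells with $0<\varepsilon_{ij}<y$. At least $n/2$ columns have $b_j\ge0$. So the fraction of rows with $a_i>y$ is $O_\prec(n^{-1/4})$, and the same holds for $a_i<-y$.

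Since $b_j$ is a median of the $\varepsilon_{ij}-a_i$, it lies, up to $y$, between two sample quantiles of $(\varepsilon_{ij})_i$ of order $1/2+O_\prec(n^{-1/4})$. Hence $\|b\|\prec n^{-1/4}$, uniformly over all EMP's. □

*Proof of Theorem 1.* Shift the fit so that $u=b-\beta$ has mean zero, and put $d=u-S$. In case (i), replace the row effects by mid-medians, which preserves optimality. In cases (i)–(iii) the residuals are then $r_{ij}(u)$.

Let $\zeta_j$ count the rows in which cell $j$ is one of at least two zeros. By (C), $\sum\zeta_j\le2n$. We claim that in cases (i) and (ii)

$$|N_j^+(u,0)-N_j^-(u,0)|\le\zeta_j/m .\tag{5.1}$$

For even $n$, no row has exactly one zero, so (5.1) says only that 0 is a median of column $j$. For odd $n$, use Criterion I of Kemperman (1984, Section 7): an optimal fit admits numbers in $[-1,1]$, equal to the signs of the nonzero residuals, with zero row and column sums. A row with a single zero has equally many positive and negative residuals, so the number assigned to that zero is 0. The column sums then give (5.1).

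In case (iii) we use instead $N_j^\pm(u,0)\le1/2$. Put $\tau=1/(2n)$ in that case and $\tau=0$ otherwise. Let $\delta$ be the least of $\delta_0,2\delta_0,4\delta_0,\dots$ with $\|u\|\le\delta$. By Lemma 6, $\delta\le2\rho$, and the lemmas of Section 4 apply to all these values of $\delta$ at once. From (3.3) and (3.4),

$$|d_j|\le\tau+|D_j^+(u,0)|+|D_j^-(u,0)|+\zeta_j/m+O(\rho\delta),\tag{5.2}$$

where $\zeta_j$ may be omitted in case (iii).

Lemma 4 and Markov's inequality show that $|d_j|\le\tau+\delta n^{-1/50}$ for all but $n^{49/50}$ columns. So $u$ is within $\tau+\delta n^{-1/50}$ of a vector that agrees with $S$ outside those columns. By (2.2) and Lemma 5, for *every* $j$,

$$|D_j^\pm(u,0)|\le C\tau+O_\prec(\delta n^{-1/100}).$$

The same bound holds after any sufficiently small change of $u_j$. In a row counted by $\zeta_j$, the value $X_j$ equals $Y_+$ or $Y_-$. Hence the jumps of $N_j^+$ and $N_j^-$, as functions of $u_j$, add up to at least $\zeta_j/m$. Since $P_j^\pm$ is continuous, $\zeta_j/m\prec\delta n^{-1/100}$ when $\tau=0$.

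Now (5.2) gives $\|d\|\le C\tau+\delta n^{-1/101}$. In particular $\|u\|=o(\delta)$, which forces $\delta=\delta_0$. This proves (iii). It also proves (i) and (ii) when $m\le n^{2+\eta}$, where $\eta=1/101$.

For $m>n^{2+\eta}$, start the doubling of $\delta$ from $m^{-1/2}\log^2n$ instead. In cases (i) and (ii), inequality (5.2) still holds, by (3.4). Lemma 3 and $\zeta_j\le2n$ give $\|d\|\prec\delta n^{-\eta/4}$. Again $\delta$ must have its least value, and (i) and (ii) follow.

For (iv), take the stable vector $u=S+(e_1-e_2)/(4n)$. By (3.3) and Lemma 2, all the fractions $N_j^\pm(u,0)$ are at most $1/2-1/(4n)+o(1/n)$. So 0 is the only median of each column of $r(u)$. □

*Remark.* The row effects need no separate theory. Put $R_i=(2n)^{-1}\sum_j\operatorname{sgn}\varepsilon_{ij}$. If each $a_i$ is a median of the $z_{ij}-b_j$, then

$$\operatorname{osc}(a-\alpha-R)\le\Delta(b)+O_\prec(n^{-3/4}).$$

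Indeed, by monotonicity it suffices to take $b=\beta+S$, and in row $i$ one may replace $S$ by $S^{\{i\}}$. By Bernstein's inequality, the fraction of the $\varepsilon_{il}-S_l^{\{i\}}$ above $x$ is $1/2+R_i-x+O_\prec(n^{-3/4})$, uniformly for $|x|\le n^{-1/2}\log^2n$. Thus a row step from any of the column estimates in our theorems gives row effects with the same first-order behavior as those of the $L_1$ fit.

**6. A single sweep.** Define an odd nondecreasing function $g$ by

$$\begin{aligned}&g(x)=\min(x,1)\quad(x\ge0)&&\text{if }n\text{ is odd},\\ &g(s+1-e^{-s})=1-e^{-s}\quad(s\ge0)&&\text{if }n\text{ is even}.\end{aligned}$$

Then $|g|\le1$ and $g$ is 1-Lipschitz. For even $n$ its slope is $1/(1+e^s)$, so

$$\tfrac12e^{-|x|}\le g'(x)\le\tfrac12.\tag{6.1}$$

Define $\Gamma:\mathbb R^n\to\mathbb R^n$ by

$$\Gamma(y)_j=\bar y+g(y_j-\bar y).$$

Like $T$, this map preserves order and commutes with constants, so it is nonexpansive.

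LEMMA 7. *Let a list of numbers have fractions $N^+(t)$ above $t$ and $N^-(t)$ below $-t$. Given $B$ and $\gamma>0$, put $t^*=B-g(2nhB)/(2nh)$. Suppose that*

$$|N^\pm(t)-\{\tfrac12\pm B-t-\chi_h(t)\}|\le\gamma$$

*whenever $t\ge0$ and $|\pm t-t^*|\le2\gamma$. Then every median of the list is within $2\gamma$ of $t^*$.*

*Proof.* We may assume $B\ge0$. Then $0\le t^*\le B$ and $t^*+\chi_h(t^*)\ge B$, with equality if $t^*>0$. Since $\chi_h$ is nondecreasing, $N^+(t^*+2\gamma)<1/2$. If $t^*\ge2\gamma$, then $N^+(t^*-2\gamma)>1/2$. Otherwise $N^-(2\gamma-t^*)<1/2$. □

From now on, $\gamma_0=\delta_0n^{-1/21}$.

LEMMA 8. *Let $w$ be as in Lemma 2. Put $q_j=1-2F(w_j)$ and $h=n^{-1}\sum f(w_l)$. There is a number $\mu=O(\rho)$, determined by $w$, such that w.h.p., for all $j$,*

$$T(w)_j=S_j-\mu+\frac{q_j-g(q_j+2nh(S_j-w_j-\mu))}{2nh}+O(\gamma_0).\tag{6.2}$$

*If moreover $\|w\|=O(\delta_0)$ w.h.p., then w.h.p.*

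$$T(w)=S+(2n)^{-1}\Gamma(2n(w-S))+O(\gamma_0).\tag{6.3}$$

*Proof.* By Lemma 1 with $u=w$, the equation $A_j(v_j)=1/2$ has a root $v_j=O(\rho)$. By (3.1), $v_j-v_l=(q_j-q_l)/(2nh)+O(\rho/n)$. So, for some $\mu=O(\rho)$,

$$v_j=-\mu+q_j/(2nh)+O(\rho/n).$$

Apply Lemma 7 to column $j$ with $B=S_j+v_j-w_j$ and $\gamma=\gamma_0$. The values of $t$ concerned have $w_j\pm t-v_j=O(\delta_0)$, so its hypothesis follows from (3.2) and Lemma 2. Thus $T(w)_j=w_j+t^*+O(\gamma_0)$, which is (6.2).

For (6.3), use (3.3) instead, with $h=1$ and $B=S_j-w_j+\bar w$, and recall that $\bar S\prec(mn)^{-1/2}$. □

**7. The course of the polish.** A constant may be moved from $\beta$ to $\alpha$ without changing the table. We use this to arrange that $\sum_jF(-\beta_j)=n/2$, and put

$$q_j=1-2F(-\beta_j),\qquad h=n^{-1}\sum_jf(-\beta_j).$$

THEOREM 2. *Let $\operatorname{osc}\beta$ be bounded and $\alpha$ be arbitrary. There is a non-random $\mu=O(n^{-1/5})$ with the following property. Define*

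$$y_j^{(1)}=h^{-1}\big[q_j-g(q_j+2nh(\beta_j+S_j-\mu))\big],\qquad y^{(k+1)}=\Gamma(y^{(k)}).$$

*Then, with high probability,*

$$\sup_{k\ge1}\ \operatorname{osc}\Big(b^{(k)}-\beta-S-\frac{y^{(k)}}{2n}\Big)\le n^{-c}(m^{-1/2}+n^{-1}).\tag{7.1}$$

*Proof.* Put $w^{(k)}=S+y^{(k)}/(2n)$. Since $\Gamma$ is nonexpansive, $y^{(k)}$ is bounded and $w^{(k)}$ is a Lipschitz function of $S$, both uniformly in $k$. So $w^{(k)}$ is stable, with norm at most $\delta_0$ w.h.p.

Formula (6.2), applied to the non-random vector $-\beta$, gives $\operatorname{osc}(u^{(1)}-w^{(1)})=O(\gamma_0)$. Formula (6.3) gives $T(w^{(k)})=w^{(k+1)}+O(\gamma_0)$. As $T$ is nonexpansive, w.h.p.

$$\operatorname{osc}(u^{(k)}-w^{(k)})\le Ck\gamma_0\qquad(k\le n).\tag{7.2}$$

To cover all $k$, we show that the polish soon comes near an exact fixed point, from which it cannot move away.

The vectors $u$ with $\bar u=0$ for which $\beta+u$ belongs to an optimal fit form a nonempty compact convex set. A sweep does not increase the $L_1$-norm, so $T$ followed by centering maps this set into itself. By Brouwer's theorem the set contains a point $u^*$ for which $T(u^*)-u^*$ is constant. Then $\operatorname{osc}(u^{(k)}-u^*)$ is nonincreasing, and Theorem 1(i) gives

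$$\Delta(b^{(k)})\le\Delta(b^{(k_0)})+2n^{-c}m^{-1/2}\qquad(k\ge k_0).\tag{7.3}$$

If $n$ is even, then $\operatorname{osc}y^{(k)}\le C2^{-k}$ by (6.1). So (7.1) follows from (7.2) and (7.3) with $k_0=\lceil\log_2n\rceil$. If $n$ is odd and $m\le n^{1.99}$, then $1/n\le n^{-1/200}m^{-1/2}$, and we may take $k_0=1$.

Let $n$ be odd and $m>n^{1.99}$, so that $n\gamma_0\le n^{-1/25}$ for large $n$. Now $\Gamma$ truncates each coordinate to $[\bar y-1,\bar y+1]$. Hence

$$\|\Gamma(y)-y\|\le\operatorname{osc}y-\operatorname{osc}\Gamma(y).$$

The steps $\|y^{(k+1)}-y^{(k)}\|$ are nonincreasing, and their sum over $k\ge2$ is at most 2. Put $\theta=n^{-1/60}$ and $k_0=\lceil1/\theta\rceil+1$. The step at $k_0$ is at most $2\theta$, so every coordinate of $y^{(k_0)}$ is within $1+2\theta$ of the mean. The vector

$$y^*=(1-3\theta)(y^{(k_0)}-\bar y^{(k_0)})$$

has mean zero and norm at most $1-\theta$. Thus $\Gamma(y^*)=y^*$.

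The vector $w^*=S+y^*/(2n)$ is stable. By (3.3) and Lemma 2, w.h.p.

$$N_j^\pm(w^*,0)\le\tfrac12-\theta/(2n)+O(\gamma_0)<\tfrac12$$

for every $j$. Hence $T(w^*)=w^*$ exactly. Also $\operatorname{osc}(y^{(k_0)}-y^*)\le6\theta$ and $k_0\gamma_0=o(\theta/n)$. By (7.2) and nonexpansiveness, both $u^{(k)}$ and $w^{(k)}$ stay within $O(\theta/n)$ of $w^*$, in oscillation, for all $k\ge k_0$. □

THEOREM 3. *Put $\lambda=1$ for odd $n$ and $\lambda=1/2$ for even $n$. Let $\operatorname{osc}\beta$ be bounded, and let $n^{-1}\sum(\beta_j-\bar\beta)^2$ be bounded away from zero. With high probability, for all $k\ge1$,*

$$\frac{\lambda^k}{Cn}-\frac{n^{-c}}{\sqrt m}\ \le\ \Delta(b^{(k)})\ \le\ \frac{C\lambda^k}{n}+\frac{n^{-c}}{\sqrt m}.\tag{7.4}$$

*Consequently, for any sequence $k=k_n\ge1$, the estimate $b^{(k)}$ is $L_1$-efficient if and only if $\lambda^{2k}m/n^2\to0$. The upper bound does not need the hypothesis on the variance.*

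*Proof.* We have $\sum q_j=0$, and $q_j$ has the sign and the order of magnitude of $\beta_j$. So the hypothesis on the variance keeps $\max\beta_j$ and $-\min\beta_j$ above a positive constant. At these two columns, $hy_j^{(1)}$ equals $-2F(-\beta_j)+o(1)$ and $2(1-F(-\beta_j))+o(1)$, respectively. Hence $\operatorname{osc}y^{(1)}$ lies between two positive constants w.h.p.

Let $n$ be odd. If $\Gamma$ changes $y$, it places a coordinate at distance 1 from $\bar y$, and leaves another at or on the opposite side of $\bar y$. Therefore

$$\min(1,\operatorname{osc}y^{(1)})\le\operatorname{osc}y^{(k)}\le\operatorname{osc}y^{(1)},$$

and (7.4) follows from (7.1).

Let $n$ be even. By (6.1),

$$\tfrac12e^{-\operatorname{osc}y}\operatorname{osc}y\le\operatorname{osc}\Gamma(y)\le\tfrac12\operatorname{osc}y.\tag{7.5}$$

Thus $\sum_k\operatorname{osc}y^{(k)}$ is bounded, and $\operatorname{osc}y^{(k)}$ is of exact order $2^{-k}$. Let $\eta\le1/5$ be a value of $c$ for which (7.1) holds. If $m\le n^{2+\eta}$, the error in (7.1) is at most $2n^{-\eta/2}m^{-1/2}$, and (7.4) follows.

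Finally let $m>n^{2+\eta}$, and write $\Delta_k=\Delta(b^{(k)})$. By (7.1), all $\Delta_k$ are $O(1/n)$, and $\Delta_1$ is of exact order $1/n$. After a constant shift, $\|u^{(k)}\|\le\Delta_k+\|S\|$. Repeat the proof of (6.3) at $u^{(k)}$, with Lemma 3 in place of Lemma 2 and a dyadic $\delta$ of order $\Delta_k+m^{-1/2}\log n$. The error in (3.3) is $O(\rho\delta)$, since $\chi(t)\le t$ for even $n$. With $\omega=n^{-\eta/5}$, we obtain from (7.5), w.h.p. for all $k$,

$$\tfrac12e^{-2n\Delta_k}\Delta_k-\omega(\Delta_k+m^{-1/2})\le\Delta_{k+1}\le\tfrac12\Delta_k+\omega(\Delta_k+m^{-1/2}).$$

Hence $\Delta_k\le(\frac12+\omega)^{k-1}\Delta_1+3\omega m^{-1/2}$. For $k>\log_2m$ the first term is $O(1/(mn))$ and the lower bound in (7.4) is negative, so (7.4) holds.

For $k\le\log_2m$ we have $(1+2\omega)^k=1+o(1)$, which gives the upper bound. On this range $\sum n\Delta_k=O(1)$. The left inequality therefore gives $\Delta_k\ge2^{-k}\Delta_1/C-3\omega m^{-1/2}$. □

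*Example.* Let $n$ be odd, let $f$ be symmetric, and let the $\beta_j$ be equally spaced over $[-1,1]$. Then $\bar y^{(1)}$ and $\bar y^{(2)}$ tend to zero, so $y^{(2)}$ is within $o(1)$ of a fixed point of $\Gamma$. For $\beta_j$ bounded away from zero and all $k\ge2$,

$$y_j^{(k)}=-\operatorname{sgn}(\beta_j)\min\{1,\ 2F(-|\beta_j|)/h\}+o(1).$$

The polish thus shrinks these effects toward the center, permanently. Since $S_j$ has standard deviation $1/(2\sqrt m)$, the shift amounts to $|y_j^{(k)}|\sqrt m/n$ standard errors.

**8. Zero residuals and unbounded effects.** The failure for odd $n$ has a remedy that needs no extra arithmetic.

THEOREM 4. *Let $n$ be odd and $\operatorname{osc}\beta$ bounded. From the second sweep on, take each column median over the nonzero residuals only. There is a number $k_0$, depending only on $K$, such that for each fixed $k\ge k_0$ the resulting estimate has $\Delta\le n^{-c}m^{-1/2}$ with high probability. If $m=O(n^2)$, one may take $k_0=2$.*

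*Proof.* Let $\|u\|$, $\|S\|$ and $t$ be $O(\delta)$, with $\delta=O(\rho)$. By (2.1), $P_j^\pm(u,t)=P_j^\pm(u,0)-t+O(\rho\delta)$. Put $B=S_j-u_j+\bar u$. Then (3.4) gives

$$N_j^\pm(u,t)-\tfrac12[N_j^+(u,0)+N_j^-(u,0)]=\pm B-t+O(\rho\delta+D^*),$$

where $D^*$ bounds the $|D_j^\pm(u,t)|$ on this range of $t$. The sign of the left side tells whether more than half of the nonzero residuals lie beyond $\pm t$. As in Lemma 7, their median is $B+O(\rho\delta+D^*)$. So the modified sweep sends $u$ to $S+\bar u+O(\rho\delta+D^*)$.

Suppose $m\le n^{2+1/25}$. After a constant shift, $u^{(1)}$ is within $O(\gamma_0)$ of the stable vector $w^{(1)}$. By (2.2) and Lemma 2, $D^*=O(\gamma_0)$. Hence $\Delta=O(\gamma_0)$ after the second sweep, which is the required bound. With $S$ in place of $w^{(1)}$, the argument can be repeated any fixed number of times.

If $m>n^{2+1/25}$, Lemma 3 shows that each modified sweep replaces $\Delta$ by at most $n^{-1/101}(\Delta+m^{-1/2})$. A number of sweeps depending only on $K$ therefore suffices. □

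We return to the ordinary polish. Unlike the $L_1$ fit, its errors depend on the true column effects, and for unbounded effects one sweep may be too few even in a square table. Indeed, let $n$ be odd and the $\beta_j$ so far apart that one column $l$ supplies all the row medians. The error of $b_j^{(1)}-b_l^{(1)}$ is then $\operatorname{Med}_i(\varepsilon_{ij}-\varepsilon_{il})$, which is not $S_j-S_l$ to first order.

THEOREM 5. *Suppose that $f/\min(F,1-F)$ is bounded away from zero, as it is for normal, logistic and Laplace errors. Then, uniformly over all $\alpha$ and $\beta$, with high probability*

$$\Delta(b^{(k)})\le C/n+n^{-c}m^{-1/2}\qquad\text{for all }k\ge2 .$$

*In particular, two sweeps are $L_1$-efficient whenever $m=o(n^2)$.*

*Proof.* We use a theorem of Bobkov and Houdré (1997). If $f\ge c_0\min(F,1-F)$, then under the product measure on Euclidean $\mathbb R^n$, every Borel set of probability $p$ has boundary measure at least $c_0\min(p,1-p)/(2\sqrt6)$. Apply this to the sets $\{U\le t\}$, where $U$ is a 2-Lipschitz function of the errors of one row. It shows that the quantile function of $U$ is Lipschitz on $[1/10,9/10]$, with a constant depending only on $f$.

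This applies to $M_i=\operatorname{Med}_l(\beta_l+\varepsilon_{il})$ and to $U_{ij}=\varepsilon_{ij}-M_i$. Shift $\beta$ so that $M_i$ has median zero. Then $P(|M_i|\le C)\ge4/5$, so the medians $v_j$ of the laws of the $U_{ij}$ are bounded. Since $u_j^{(1)}=\operatorname{Med}_iU_{ij}$, we have $\|u^{(1)}-v\|\prec m^{-1/2}$.

Moreover, $u^{(1)}$ is stable: compare $u_j^{(1)}$ with $\operatorname{Med}_{i\notin I}U_{ij}$. By the Lipschitz property of the quantile function, it suffices to compare the middle order statistics of uniform variables. A middle value of the sample without $I$ is $1/2+O_\prec(m^{-1/2})$. Conditioning on it shows that its rank in the full sample is $m/2+O_\prec(\sqrt{|I|})$. All gaps of the full sample are $O_\prec(1/m)$, and stability follows.

Add a bounded constant to $v$ and $u^{(1)}$ so that $v$ is admissible. Then (6.2) applies with $w=u^{(1)}$ and gives $\Delta(b^{(2)})\le C/n+O(\gamma_0)$. Inequality (7.3), whose proof made no assumption on the effects, extends this to all $k\ge2$. □

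## REFERENCES

BAHADUR, R. R. (1966). A note on quantiles in large samples, *Ann. Math. Statist. 37* 577–580.

BOBKOV, S. G. and HOUDRÉ, C. (1997). Isoperimetric constants for product probability measures, *Ann. Probab. 25* 184–205.

BOUSQUET, O. and ELISSEEFF, A. (2002). Stability and generalization, *J. Mach. Learn. Res. 2* 499–526.

CHIANG, H. D., GALVAO, A. F., WEI, C.-M. and WU, W. B. (2026). Two-way fixed-effects panel quantile regression, arXiv:2611.35144.

CRANDALL, M. G. and TARTAR, L. (1980). Some relations between nonexpansive and order preserving mappings, *Proc. Amer. Math. Soc. 78* 385–390.

FINK, A. M. (1988). How to polish off median polish, *SIAM J. Sci. Statist. Comput. 9* 932–940.

GALVAO, A. F., GU, J. and VOLGUSHEV, S. (2020). On the unbiased asymptotic normality of quantile regression with fixed effects, *J. Econometrics 218* 178–215.

GIORGI, F. M., BOLGER, A. M., LOHSE, M. and USADEL, B. (2010). Algorithm-driven artifacts in median polish summarization of microarray data, *BMC Bioinformatics 11* 553.

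HE, X. and SHAO, Q.-M. (2000). On parameters of increasing dimensions, *J. Multivariate Anal. 73* 120–135.

KEMPERMAN, J. H. B. (1984). Least absolute value and median polish, pp. 84–103 in *Inequalities in Statistics and Probability*, IMS Lecture Notes–Monograph Series, vol. 5.

MACDONALD, J. W. RMA/median polish question, Bioconductor mailing list, support.bioconductor.org/p/2489.

SIEGEL, A. F. (1983). Low median and least absolute residual analysis of two-way tables, *J. Amer. Statist. Assoc. 78* 371–374.

TUKEY, J. W. (1977). *Exploratory Data Analysis*, Addison-Wesley, Reading, MA.
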